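# A Short Proof of the Tsallis Bellman Optimality Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the optimality theorem of Lee, Kim, Lim, Choi, and Oh for Markov decision processes (MDPs) with a Tsallis entropy bonus. The theorem states that, for every entropic index $q>0$, the Tsallis Bellman optimality equations are necessary and sufficient for optimality. Our proof has two steps. The sign of one scalar derivative identifies the $q$-exponential policy. One closed chain of inequalities then gives necessity, sufficiency, existence, and uniqueness together. No fixed point theorem, duality theorem, Karush-Kuhn-Tucker (KKT) condition, or visitation measure is used. We also recover the convergence and performance guarantees of Lee et al., and prove the equivalence for continuous action spaces of finite measure.

## 1 Introduction

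Maximum entropy reinforcement learning rewards an agent for keeping its policy random. Lee et al. [1] studied the Tsallis entropy as such a reward. Their main result [1, Theorem 2] characterizes the optimal value and policy by the Tsallis Bellman optimality (TBO) equations. Their proof changes variables from policies to visitation measures, establishes concavity in the new variables, and solves the KKT system. It then identifies a multiplier with the optimal value through a separate contraction theorem.

The simplest earlier proof known to us is the contraction argument of Geist et al. [2]. It shows that the regularized optimality operator is a contraction, takes its Banach fixed point, and verifies that this point is the optimal value. The optimal policy appears as the gradient of a convex conjugate, which must still be computed. The argument is stated for strongly convex regularizers. This excludes $q>2$ when there are three or more actions, although the restriction is not hard to remove. Li et al. [3] treat a class of regularizers containing every $q>0$, and they also use Banach's theorem.

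In this paper, we shorten both halves of that argument. We construct no fixed point, and we prove no contraction or other preliminary property of the nonlinear operator. Instead, we observe that the optimal value and any solution of the TBO equations start the *same* chain of inequalities, so one argument proves both directions. For the policy, one derivative gives the formula and its uniqueness, with no separate treatment of $q<1$, $q>1$, or actions of zero probability.

The individual devices are classical. Iterating a monotone policy operator goes back at least to Blackwell [4] and Denardo [5]. Applying it to the supremum of the policy values is a known way to treat unregularized MDPs; see Szepesvári [6]. Sargent and Stachurski [7] and Peng et al. [8] develop general theories of dynamic programming without contractivity. Maximizing coordinatewise after a constant shift is the device of Everett [9], and the resulting threshold formula appears in [1] and in Blondel et al. [10]. Our contribution is to arrange these ideas into a short, complete proof. We use none of the cited results as a black box.

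## 2 Background

In this section, we fix notation, following [1].

### 2.1 Markov Decision Processes

An MDP has a finite or countable state space $\mathcal S$, a finite action space $\mathcal A$, an initial distribution $d$, a transition probability $P$, a bounded reward $\mathbf r(s,a,s')$, and a discount factor $\gamma\in(0,1)$. Continuous spaces are treated in Appendix C. Let $\Delta$ be the set of distributions on $\mathcal A$, and let $\Pi$ be the set of policies $s\mapsto\pi(\cdot|s)\in\Delta$. For a bounded function $V$ on $\mathcal S$, put

$$Q_V(s,a)\triangleq \mathbb E_{s'\sim P}\left[\mathbf r(s,a,s')+\gamma V(s')\mid s,a\right].$$

Inequalities between functions are pointwise, and $\|\cdot\|$ is the supremum norm.

### 2.2 $q$-Exponential, $q$-Logarithm, and Tsallis Entropy

Fix $q>0$. For $t>0$ and $x\in\mathbb R$, let

$$\ln_q(t)\triangleq\frac{t^{q-1}-1}{q-1},\qquad \exp_q(x)\triangleq[1+(q-1)x]_+^{1/(q-1)}.$$

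For $q=1$ these are $\log$ and $\exp$. A negative power of zero is $+\infty$. Thus $\exp_q:\mathbb R\to[0,\infty]$ is continuous and nondecreasing, with $\exp_q(0)=1$ and limits $0$ and $\infty$ at $-\infty$ and $+\infty$. It inverts the strictly increasing function $\ln_q$ on the range of $\ln_q$, and it equals $0$ below that range and $\infty$ above it. Hence

$$x-\ln_q(t)\ \text{ has the same sign as }\ \exp_q(x)-t. \tag{1}$$

The Tsallis entropy of $p\in\Delta$ is $S_q(p)\triangleq-\sum_a p(a)\ln_q(p(a))$. Since $q>0$, the function $t\ln_q(t)$ extends continuously by $0$ at $t=0$. In particular, $S_q$ is continuous and bounded on $\Delta$.

## 3 Bandit with Maximum Tsallis Entropy

We first solve the problem with a single decision. For $f:\mathcal A\to\mathbb R$, the $q$-maximum is

$$\mathop{q\text{-max}}_a f(a)\triangleq\max_{p\in\Delta}\Phi_f(p),\qquad \Phi_f(p)\triangleq\sum_a p(a)f(a)+S_q(p).$$

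**Proposition 1.** *There is exactly one real number $\xi$, denoted $\psi_q(f/q)$, for which $u(a)=\exp_q(f(a)/q-\xi)$ sums to one. This $u$ is the unique maximizer of $\Phi_f$ on $\Delta$.*

*Proof.* For $\xi\ge\max_a f(a)/q$, the sum is finite and continuous. It starts at a value of at least $1$ and tends to $0$, so it takes the value $1$. The root is unique in $\mathbb R$, because each term is nonincreasing in $\xi$ and strictly decreasing where it is positive and finite.

For $t\ge0$, let $g_x(t)\triangleq(qx+1)t-t\ln_q(t)$. For $t>0$,

$$g_x'(t)=q\,\bigl(x-\ln_q(t)\bigr). \tag{2}$$

By (1), $g_x$ strictly increases up to $t=\exp_q(x)$ and strictly decreases afterwards. With $x_a=f(a)/q-\xi$, every $p\in\Delta$ satisfies

$$\Phi_f(p)=q\xi-1+\sum_a g_{x_a}(p(a)). \tag{3}$$

Each summand is largest exactly when $p(a)=\exp_q(x_a)=u(a)$. ∎

## 4 Maximum Tsallis Entropy in MDPs

In this section, we define Tsallis MDPs and prove the main theorem. As in [1], the entropy coefficient is one. Any other coefficient $\alpha>0$ reduces to this case on dividing rewards and values by $\alpha$.

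For $\pi\in\Pi$, let $P^\pi$ be its state transition matrix, and let $c^\pi(s)\triangleq\mathbb E_{a\sim\pi,\,s'\sim P}[\mathbf r(s,a,s')]+S_q(\pi(\cdot|s))$. The value of $\pi$ and the optimal values are

$$V_q^\pi\triangleq\sum_{t\ge0}(\gamma P^\pi)^t c^\pi,\qquad V_q^\star\triangleq\sup_{\pi\in\Pi}V_q^\pi,\qquad Q_q^\star\triangleq Q_{V_q^\star}.$$

They are bounded, since $c^\pi$ is bounded uniformly in $\pi$. A policy is *optimal* if $V_q^\pi=V_q^\star$. We do not assume that one exists.

The only operators in the proof are the affine maps

$$T^\pi V\triangleq c^\pi+\gamma P^\pi V,\qquad\text{that is,}\qquad [T^\pi V](s)=\Phi_{Q_V(s,\cdot)}\bigl(\pi(\cdot|s)\bigr).$$

For bounded $U,V$ and a real constant $m$,

$$U\le V+m\ \Longrightarrow\ T^\pi U\le T^\pi V+\gamma m, \tag{4}$$

$$T^\pi V_q^\pi=V_q^\pi,\qquad (T^\pi)^nV=\sum_{t<n}(\gamma P^\pi)^tc^\pi+(\gamma P^\pi)^nV\ \longrightarrow\ V_q^\pi. \tag{5}$$

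Here (4) holds because $P^\pi$ is stochastic, and (5) is read off from the series defining $V_q^\pi$.

### 4.1 Tsallis Bellman Optimality Equation

**Theorem 1** (Lee et al. [1, Theorem 2]). *Let $q>0$. There is exactly one optimal policy $\pi_q^\star$. Bounded functions $Q,V$ and a policy $\pi$ satisfy the TBO equations*

$$
\begin{aligned}
Q(s,a)&=\mathbb E_{s'\sim P}[\mathbf r(s,a,s')+\gamma V(s')\mid s,a],\\
V(s)&=\mathop{q\text{-max}}_a Q(s,a),\\
\pi(a|s)&=\exp_q\bigl(Q(s,a)/q-\psi_q(Q(s,\cdot)/q)\bigr)
\end{aligned}\tag{6}
$$

*for all $s,a$ if and only if $(Q,V,\pi)=(Q_q^\star,V_q^\star,\pi_q^\star)$.*

*Proof.* Given a bounded $V$, let $\sigma$ be the policy defined by the third line of (6) with $Q=Q_V$. By Proposition 1, the system (6) says that $Q=Q_V$, $V=T^\sigma V$, and $\pi=\sigma$.

Put $m=\sup_s\,(V_q^\star(s)-V(s))$, which is finite. For every policy $\mu$, equations (5) and (4) and Proposition 1 give

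$$V_q^\mu=T^\mu V_q^\mu\ \le\ T^\mu V+\gamma m\ \le\ T^\sigma V+\gamma m. \tag{7}$$

Therefore $V_q^\star\le T^\sigma V+\gamma m$.

Suppose that either $V=V_q^\star$ or $V=T^\sigma V$. In the first case $m=0$. In the second case $m\le\gamma m$, so $m\le0$. In both cases $V_q^\star\le V\le T^\sigma V$, and (4) and (5) close the chain:

$$V_q^\star\ \le\ V\ \le\ T^\sigma V\ \le\ (T^\sigma)^2V\ \le\ \cdots\ \le\ V_q^\sigma\ \le\ V_q^\star. \tag{8}$$

All terms are equal. So $V=V_q^\star$ if and only if $V=T^\sigma V$, and in that case $\sigma$ is optimal.

Finally, take $V=V_q^\star$ and let $\mu$ be optimal. The two ends of (7) agree, so $T^\mu V=T^\sigma V$. Proposition 1 gives $\mu=\sigma$. ∎

Proposition 1 and the lines above are the entire proof. The rest of the paper gives consequences and an extension.

### 4.2 Optimality for an Initial Distribution

Lee et al. write their objective as the single number $\mathbb E_{s\sim d}[V_q^\pi(s)]$. Its maximizers are determined by Theorem 1.

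**Corollary 1.** *A policy $\pi$ maximizes $\mathbb E_{s\sim d}[V_q^\pi(s)]$ if and only if $\pi(\cdot|s)=\pi_q^\star(\cdot|s)$ at every state that $\pi$ visits with positive probability when started from $d$.*

The proof is in Appendix A. When $d$ has full support, $\pi_q^\star$ is thus the only maximizer. For general $d$, the restriction to visited states cannot be dropped, since the objective does not depend on what the policy does elsewhere.

## 5 Dynamic Programming for Tsallis MDPs

In this section, we recover the algorithmic guarantees in [1, Theorems 3–7]. Write $[TV](s)\triangleq\mathop{q\text{-max}}_aQ_V(s,a)$.

The policy evaluation and value iteration algorithms of [1] act on state-action functions. After one step, their iterates have the form $Q_V$, and each further step replaces $V$ by $T^\pi V$ or $TV$, respectively. It therefore suffices to follow state values. Convergence of policy evaluation is then (5).

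Let $J(\pi)$ be the expected discounted reward from $d$ without the entropy bonus, and let $J^\star=\sup_\pi J(\pi)$.

**Corollary 2.** *The following hold for every $q>0$.*

1. *(Policy iteration.) Let $\pi_{k+1}$ be given by the third line of (6) with $Q=Q_{V_q^{\pi_k}}$. Then $V_q^{\pi_k}$ is nondecreasing in $k$ and converges uniformly to $V_q^\star$, and $\pi_k\to\pi_q^\star$ at each state.*
2. *(Value iteration.) Every bounded $V$ satisfies $\|TV-V_q^\star\|\le\gamma\|V-V_q^\star\|$.*
3. *(Performance error.) $J^\star+(1-\gamma)^{-1}\ln_q(1/|\mathcal A|)\le J(\pi_q^\star)\le J^\star$.*

The proof is in Appendix B.

## 6 Conclusion

We have proved the optimality theorem for Tsallis MDPs, for all $q>0$, from the derivative (2) and the chain (8). The entropy enters the chain only through its boundedness and Proposition 1. The same chain therefore applies to any bounded policy regularizer whose bandit problem always has a unique solution.

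## Appendix A: Optimality for an Initial Distribution

*Proof of Corollary 1.* Let $\delta=V_q^\star-T^\pi V_q^\star$. By Theorem 1 and Proposition 1, $\delta(s)\ge0$, with equality exactly when $\pi(\cdot|s)=\pi_q^\star(\cdot|s)$. By (5),

$$V_q^\star-V_q^\pi=\delta+\gamma P^\pi(V_q^\star-V_q^\pi).$$

Iterating and averaging over $d$ gives

$$\mathbb E_d[V_q^\star]-\mathbb E_d[V_q^\pi]=\sum_{t\ge0}\gamma^t\,\mathbb E_{d,\pi}[\delta(s_t)].$$

The maximum of the objective is $\mathbb E_d[V_q^\star]$, attained by $\pi_q^\star$. The right side is zero exactly when $\delta$ vanishes at all visited states. ∎

The last identity is a case of the regularized performance difference lemma; see O'Donoghue [11].

## Appendix B: Dynamic Programming

*Proof of Corollary 2.* We begin with part 2. Let $e=\|V-V_q^\star\|$, and take $\sigma$ as in the proof of Theorem 1, so that $TV=T^\sigma V$. Equation (7) gives $V_q^\star\le TV+\gamma e$. Conversely, (4) and Theorem 1 give $TV\le T^\sigma V_q^\star+\gamma e\le V_q^\star+\gamma e$.

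For part 1, let $V=V_q^{\pi_k}$. Then $V=T^{\pi_k}V\le TV=T^{\pi_{k+1}}V$. Iterating $T^{\pi_{k+1}}$ as in (8) yields

$$V\le TV\le V_q^{\pi_{k+1}}\le V_q^\star.$$

By part 2, each step multiplies the distance to $V_q^\star$ by at most $\gamma$. Since $\Phi_f(p)$ is continuous in $(f,p)$, every limit point of $\pi_k(\cdot|s)$ in the compact set $\Delta$ maximizes $\Phi_{Q_q^\star(s,\cdot)}$. By Proposition 1, it equals $\pi_q^\star(\cdot|s)$.

For part 3, Proposition 1 with $f=0$ gives $S_q\le-\ln_q(1/|\mathcal A|)$. Also $S_q\ge0$, because $\ln_q\le0$ on $(0,1]$. Hence every policy $\pi$ satisfies

$$J(\pi)\le\mathbb E_d[V_q^\pi]\le\mathbb E_d[V_q^\star]\le J(\pi_q^\star)-(1-\gamma)^{-1}\ln_q(1/|\mathcal A|).$$

Taking the supremum over $\pi$ gives the lower bound. The upper bound holds by the definition of $J^\star$. ∎

## Appendix C: Continuous State and Action Spaces

Lee et al. indicate, without a detailed proof, that their results extend to continuous spaces. We show that the equivalence does extend, although an optimal policy need not exist.

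Let $\mathcal S$ be a measurable space with measurable singletons, and let $\mathcal A$ carry a measure $\lambda$ with $0<\lambda(\mathcal A)<\infty$. Let $P$ be a Markov kernel and $\mathbf r$ be bounded and measurable. Policies are jointly measurable probability densities with respect to $\lambda$. Sums over actions become integrals, and the $q$-maximum is a supremum.

The bound $g_0(t)\le g_0(1)=1$ gives $S_q\le\lambda(\mathcal A)-1$. Thus $c^\pi$ and $V_q^\pi$ are uniformly bounded above, though they may equal $-\infty$. Equation (4) holds for measurable functions bounded above. Equation (5) holds pointwise, by monotone convergence after subtracting a constant from $c^\pi$. The uniform policy has bounded value, so $V_q^\star$ is bounded.

**Theorem 2.** *Let $q>0$, and let $V$ be bounded and measurable. Then $(Q,V,\pi)$ satisfies (6) if and only if $Q=Q_V$ and $V=V_q^\pi=V_q^\star$. Here the third line of (6) means that, for every $s$, the normalizing constant exists and the formula holds for almost every $a$.*

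*Proof.* Suppose that (6) holds. The integral form of (3) gives $T^\mu V\le T^\pi V=V$ for every policy $\mu$. Then (7) and (8) apply with $\sigma=\pi$, and give $V=V_q^\pi=V_q^\star$. They never integrate $V_q^\star$, so its measurability is not needed.

Conversely, suppose that $Q=Q_V$ and $V=V_q^\pi=V_q^\star$. Fix $s$, and write $f=Q(s,\cdot)$ and $p=\pi(\cdot|s)$. Then $\Phi_f(p)=V(s)$ is finite. If some density had a larger value of $\Phi_f$, using it at $s$ and $\pi$ elsewhere would give a policy $\mu$ with $T^\mu V\ge V$, strictly at $s$. Iterating $T^\mu$ would give $V_q^\mu(s)>V_q^\star(s)$, which is impossible. So $p$ maximizes $\Phi_f$, and the second line of (6) holds.

For $\xi\in\mathbb R$, put $u_\xi=\exp_q(f/q-\xi)$. We claim that $p\le u_\xi$ almost everywhere or $p\ge u_\xi$ almost everywhere. Otherwise both

$$h_+=\min\{1,[u_\xi-p]_+\}\qquad\text{and}\qquad h_-=[p-u_\xi]_+$$

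have positive finite integrals. Choose $\varepsilon_\pm\in(0,1)$ with $\varepsilon_+\int h_+=\varepsilon_-\int h_-$. The density $p'=p+\varepsilon_+h_+-\varepsilon_-h_-$ lies between $p$ and $u_\xi$, and differs from $p$ on a set of positive measure. By (1)–(3), $\Phi_f(p')>\Phi_f(p)$, a contradiction.

Thus the sets $\{\xi:p\le u_\xi\text{ a.e.}\}$ and $\{\xi:p\ge u_\xi\text{ a.e.}\}$ cover $\mathbb R$. They are closed because $\exp_q$ is continuous. Since $f$ is bounded and $\lambda$ is finite, $\int u_\xi$ tends to $0$ as $\xi\to\infty$ and to $\infty$ as $\xi\to-\infty$. As $\int p=1$, neither set is all of $\mathbb R$. By connectedness they intersect, so $p=u_\xi$ almost everywhere for some $\xi$. This normalizing constant is unique as in Proposition 1, and the third line of (6) follows. ∎

**Example.** Take one state, $\mathcal A=[0,1]$ with Lebesgue measure, $q=1/2$, and $\mathbf r(a)=-2a^{1/4}$. A policy satisfying (6) would have the form $[b+2a^{1/4}]_+^{-2}$ for a constant $b$. Its integral is infinite if $b<0$, and is at most $\int_0^1\frac{da}{4\sqrt a}=\frac12$ if $b\ge0$. By Theorem 2, no optimal policy exists.

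## References

[1] K. Lee, S. Kim, S. Lim, S. Choi, and S. Oh, "Tsallis reinforcement learning: A unified framework for maximum entropy reinforcement learning," arXiv:1902.00137, 2019.

[2] M. Geist, B. Scherrer, and O. Pietquin, "A theory of regularized Markov decision processes," in *ICML*, 2019. arXiv:1901.11275.

[3] X. Li, W. Yang, and Z. Zhang, "A regularized approach to sparse optimal policy in reinforcement learning," in *NeurIPS*, 2019. arXiv:1903.00725.

[4] D. Blackwell, "Discounted dynamic programming," *Annals of Mathematical Statistics*, vol. 36, 1965.

[5] E. V. Denardo, "Contraction mappings in the theory underlying dynamic programming," *SIAM Review*, vol. 9, 1967.

[6] C. Szepesvári, "The fundamental theorem," lecture notes for *Theoretical Foundations of Reinforcement Learning*, University of Alberta.

[7] T. J. Sargent and J. Stachurski, "Dynamic programs on partially ordered sets," arXiv:2308.02148, 2023.

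[8] C. Peng, J. Stachurski, and J. Yang, "Dynamic programming without contractivity," arXiv:2606.12777, 2026.

[9] H. Everett III, "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources," *Operations Research*, vol. 11, 1963.

[10] M. Blondel, A. F. T. Martins, and V. Niculae, "Learning with Fenchel-Young losses," *Journal of Machine Learning Research*, vol. 21, 2020. arXiv:1901.02324.

[11] B. O'Donoghue, "On the connection between Bregman divergence and value in regularized Markov decision processes," arXiv:2210.12160, 2022.
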